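# SHRINKAGE-INDUCED PENALTY FUNCTIONS BY THE FIRST DERIVATIVE TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a continuous shrinkage function that vanishes up to a positive threshold, increases strictly beyond it, and never exceeds its input. A theorem of Chartrand states that it defines the proximal mapping of a penalty function with several properties suited to sparse recovery. We give a short proof by one-variable calculus. All the conclusions come from one relation: the slope of the penalty at a nonzero output is proportional to the amount removed from the input. The penalty is the known integral of Antoniadis and She, but the verification needs no convex duality, no generalized inverse, and no separate argument for uniqueness. For unbounded shrinkage functions we obtain the theorem exactly as stated. For bounded ones we show that no finite-valued penalty exists, and the same proof gives the theorem with a penalty that is infinite outside the range of the shrinkage.

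***Index Terms*—** Shrinkage, proximal mapping, sparse representations, nonconvex penalty functions

## 1. INTRODUCTION

Sparse recovery algorithms often handle a penalty function $G$ only through its proximal mapping,

$$S(\mathbf{x})=\arg\min_{\mathbf{w}}\; G(\mathbf{w})+\tfrac{1}{2\lambda}\|\mathbf{w}-\mathbf{x}\|_2^2. \tag{1}$$

When $G$ is the $\ell^1$ norm, $S$ is soft thresholding. For most nonconvex penalties $S$ has no convenient formula, so it is attractive to choose $S$ first and find $G$ afterward. Chartrand [1, Thm. 1] justified this for a broad class of componentwise shrinkages. His proof builds the penalty from the convex conjugate of an antiderivative of the shrinkage function, and then recovers its properties through duality.

A more direct route is available. Let $s$ be the scalar shrinkage and $g$ the scalar penalty. If $s(y)\neq0$ is to solve the scalar version of (1) with input $y$, the first-order condition requires

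$$\lambda g'(s(y))=y-s(y). \tag{2}$$

We define $g$ so that (2) holds. For any input $x$, the objective $E(w)=\lambda g(w)+\frac12(w-x)^2$ then satisfies

$$E'(s(y))=y-x. \tag{3}$$

Since $s$ preserves order, $E$ decreases to the left of $s(x)$ and increases to the right of it. This is the proximal property, uniqueness included. The shape of $g$ can be read from the right side of (2).

Sec. 2 states the theorem and gives examples, and Sec. 3 compares the proof with earlier ones. The complete proof is in the Appendix.

### 1.1. Relation to Prior Work

The formula we use for $g$ is not new. It goes back to Antoniadis [2, Prop. 3.2], and appears in the form used here in She [3, Sec. 3.1]. The closest earlier argument is that of She and Owen [4, Lemma A.1]. They prove the proximal property for unbounded, possibly discontinuous thresholding rules, at their points of continuity. Their lemma does not address the other conclusions of Chartrand's theorem.

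Relation (2) is also known. It is obtained from duality in [1] and [5], and holds in Hilbert space by Gribonval and Nikolova [6, Cor. 6]. Yang, Wang, and Yang [7, Thm. 3.6] compute the derivative in (3) for a smooth logistic shrinkage that vanishes only at the origin, and finish with a second derivative. Bayram [8] constructs penalties for monotone mappings that may be bounded or discontinuous.

Our contribution is a shorter proof of the whole of Chartrand's theorem. It uses none of these results.

## 2. SHRINKAGE FUNCTIONS AND THEIR PENALTIES

Write $\mathbb{R}_+=[0,\infty)$. As the penalties need not be convex, $\partial g(0)$ denotes the regular subdifferential [9, Def. 8.3], the set of $p$ for which

$$\liminf_{w\to0}\frac{g(w)-g(0)-pw}{|w|}\ge0. \tag{4}$$

**Theorem 1.** *Fix $\lambda>0$. Let $s:\mathbb{R}_+\to\mathbb{R}_+$ be continuous, zero on $[0,\lambda]$, and strictly increasing on $[\lambda,\infty)$, with $s(x)\le x$ for all $x$. Put $S(\mathbf{x})_i=s(|x_i|)\operatorname{sign}(x_i)$ and $M=\sup s\in(0,\infty]$. Then there is an even function $g:\mathbb{R}\to[0,\infty]$ such that, with $G(\mathbf{w})=\sum_i g(w_i)$:*

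*(a) For every $\mathbf{x}\in\mathbb{R}^n$, the unique minimizer in (1) is $S(\mathbf{x})$.*

*(b) The function $g$ is nondecreasing on $[0,\infty)$, finite and continuous on $[0,M)$, and differentiable on $(0,M)$. It is not differentiable at $0$, and $\partial g(0)=[-1,1]$.*

*(c) If in addition $x-s(x)$ is nonincreasing on $[\lambda,\infty)$, then $M=\infty$, $g$ is concave on $[0,\infty)$, and $G(\mathbf{v}+\mathbf{w})\le G(\mathbf{v})+G(\mathbf{w})$ for all $\mathbf{v},\mathbf{w}$.*

When $s$ is unbounded, this is exactly [1, Thm. 1]. The statement in [1] has $\infty$ in place of $M$ in (b) for every $s$, which tacitly assumes unboundedness. The following proposition, not needed for the proof of Thm. 1, shows that no number larger than $M$ is possible.

**Proposition 2.** *Let $s$ be as in Thm. 1, with $M<\infty$. Suppose $H:\mathbb{R}^n\to(-\infty,\infty]$ is not identically infinite, and that $S(\mathbf{x})$ minimizes $H(\mathbf{w})+\frac1{2\lambda}\|\mathbf{w}-\mathbf{x}\|_2^2$ for every $\mathbf{x}$. Then $H(\mathbf{w})=\infty$ whenever some $|w_i|>M$.*

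Both proofs are in the Appendix.

### 2.1. Examples

For soft thresholding, $y-s(y)=\lambda$ when $y>\lambda$. Thus (2) gives $g'=1$ on $(0,\infty)$, and $g(w)=|w|$.

For the $p$-shrinkage $s(y)=\max\{y-\lambda^{2-p}y^{p-1},0\}$ of [1], with $p\le1$, relation (2) reads $g'(s(y))=(y/\lambda)^{p-1}$ for $y>\lambda$. The monotonicity and concavity of $g$ are visible at once.

For a bounded example, take $\lambda=1$ and $s(y)=1-1/y$ for $y\ge1$, with $s=0$ on $[0,1]$. All the hypotheses of (a) and (b) hold, and $M=1$. The penalty is

$$g(w)=-\log(1-|w|)-w^2/2 \quad\text{for } |w|<1,$$

and is infinite elsewhere. By Prop. 2, no finite-valued penalty has this shrinkage as its proximal mapping.

## 3. COMPARISON OF PROOFS

The table lists what each argument uses at each step.

| Step | Chartrand [1] | She and Owen [4] | This paper |
|---|---|---|---|
| Defining $g$ | Conjugate of an antiderivative | Integral of a generalized inverse | Integral of an ordinary inverse |
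| Minimality | Biconjugation and inversion of subdifferentials | Reduction to nonnegative arguments, then comparison of values | Sign of $y-x$ in (3) |
| Uniqueness | The same duality formula | A further argument by contradiction | No further step |
| Regularity and $\partial g(0)$ | Study of the maximizers defining the conjugate | Not treated | Fundamental theorem of calculus |
| Triangle inequality | Three cases | Not treated | One chain of inequalities |
| Bounded $s$ | Not addressed | Excluded | Same proof |

Compared with [1], all of the convex analysis is removed. Compared with [4], the saving in part (a) is smaller, and comes from writing each competitor as an output $s(y)$. This is possible because $s$ is continuous, which [4] does not assume. The strict inequality needed for uniqueness is then just the contrapositive of monotonicity. Inputs of either sign, above or below the threshold, are handled together.

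## 4. CONCLUSIONS

Chartrand's theorem follows by integrating its own first-order condition and checking the sign of one derivative. The argument gives every stated conclusion for unbounded shrinkage functions. For bounded ones it gives the same conclusions on the range of the shrinkage, and any penalty must be infinite beyond the closure of that range.

## 5. APPENDIX

*Proof of Theorem 1.* Being continuous and strictly increasing, $s:[\lambda,\infty)\to[0,M)$ has a continuous increasing inverse $r$, with $r(0)=\lambda$. Extend $s$ to an odd function on $\mathbb{R}$. It is nondecreasing, with range $I=(-M,M)$. Define

$$g(w)=\frac1\lambda\int_0^{|w|}\bigl(r(t)-t\bigr)\,dt\quad\text{for } w\in I, \tag{5}$$

and $g=\infty$ outside $I$. Then $g$ is even, continuous on $I$, and differentiable on $I\setminus\{0\}$. Relation (2) holds whenever $s(y)\neq0$: for $y>\lambda$ by differentiating (5), and for $y<-\lambda$ because both sides are odd in $y$.

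(a) Problem (1) separates by components, so fix $x\in\mathbb{R}$ and let $E(w)=\lambda g(w)+\frac12(w-x)^2$. Each nonzero $w\in I$ equals $s(y)$ for some $y$, and (2) gives

$$E'(w)=\bigl(y-s(y)\bigr)+\bigl(s(y)-x\bigr)=y-x.$$

As $s$ is nondecreasing, $w<s(x)$ forces $y<x$, and $w>s(x)$ forces $y>x$. Since $E$ is also continuous at $0$, it is strictly decreasing on $(-M,s(x)]$ and strictly increasing on $[s(x),M)$. It is infinite elsewhere, so $s(x)$ is its unique minimizer.

(b) The right side of (2) is nonnegative for $y>\lambda$, so $g$ is nondecreasing on $[0,\infty)$, and $g\ge g(0)=0$. The integrand in (5) is continuous and equals $\lambda$ at $t=0$, so $g(w)=|w|+o(|w|)$. Hence $g$ is not differentiable at $0$, and the lower limit in (4) is $1-|p|$. This gives $\partial g(0)=[-1,1]$.

(c) Here $y-s(y)\le\lambda$ for $y\ge\lambda$, so $M=\infty$. As $y$ increases through $(\lambda,\infty)$, the point $s(y)$ increases through $(0,\infty)$, while the right side of (2) does not increase. So $g'$ is nonincreasing, and $g$ is concave on $[0,\infty)$. For all real $v$ and $w$,

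$$g(v+w)\le g(|v|+|w|)=g(v)+\int_0^{|w|}g'(|v|+t)\,dt\le g(v)+g(w).$$

Summing over components gives the inequality for $G$. ∎

*Proof of Proposition 2.* Let $F(\mathbf{u})=\lambda H(\mathbf{u})+\frac12\|\mathbf{u}\|_2^2$, so that $S(\mathbf{x})$ minimizes $F(\mathbf{u})-\langle\mathbf{x},\mathbf{u}\rangle$. Taking $\mathbf{x}=\mathbf{0}$ shows that $F\ge F(\mathbf{0})$, and so $F(\mathbf{0})$ is finite. Suppose $|w_i|>M$, and take $\mathbf{x}=t\operatorname{sign}(w_i)\mathbf{e}_i$, where $t>0$ and $\mathbf{e}_i$ is the $i$th coordinate vector. Then

$$F(\mathbf{w})-t|w_i|\ge F(S(\mathbf{x}))-t\,s(t)\ge F(\mathbf{0})-tM.$$

Letting $t\to\infty$ gives $F(\mathbf{w})=\infty$, and hence $H(\mathbf{w})=\infty$. ∎
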